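# SCANSAFE: THE STATISTICAL AND COMPUTATIONAL PRICE OF CERTIFYING A CORRECTION AGAINST EVERY PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TailSafe certifies a correction under label shift by averaging source evidence across classes, provided that the target prior belongs to a dictionary of $L$ candidates. Its evidence requirement grows as $\log L$. This paper determines what replaces that factor when every prior on $C$ classes is allowed. Evidence is measured in TailSafe's range-based units, with the best bounded witness permitted for each prior. A certificate must be valid for all class-conditional laws, and must execute at a reference environment to which it may be tuned. For a fixed error level and fixed sample counts of at least two, the worst-case requirement is $\Theta(C^{3/4}\sqrt{\log C})$. For polynomial-time certificates it is $C^{1\pm o(1)}$, assuming the planted clique hypothesis. Checking each class separately already attains this second rate. For convex prior families of concentration at most $B$, both requirements are capped at order $B\sqrt C$, and the resulting rates are again tight. The upper bounds need no identifiability. The lower bounds hold for zero–one loss, a logit adjustment, and an exactly known target marginal.

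## 1 INTRODUCTION

Certifying a correction under label shift means excluding every harmful explanation of the data. An explanation consists of a target prior and the class-conditional input laws, and neither is known. For one fixed prior $q$, sampling noise averages across classes. With $n_c$ labels from class $c$ and $m$ target inputs, a bounded moment comparison has variance at most a constant times

$$V(q)=\frac1m+\sum_{c=1}^C\frac{q_c^2}{n_c}.\tag{1}$$

TailSafe (Anonymous, 2026) builds on this averaging and pays a logarithmic factor for a finite dictionary of priors. A deployment prior need not belong to any short list, which raises the question: *how much evidence, and how much computation, does it take to protect against all priors at once?*

Two familiar answers suggest themselves. One confidence interval per class costs a factor of about $C$, whereas a chi-square test in $C$ dimensions costs $\sqrt C$. Neither is the statistical answer, because different priors are exposed by different witnesses. All diffuse priors can share one witness. Concentrated priors can require a search through exponentially many. The two costs balance at about $C^{3/4}$.

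That search is also a computational obstruction. With known class-conditional laws, budget feasibility over all priors is a linear program. With sampled laws, it contains the planted clique problem. **Over the full simplex, cross-class averaging saves a factor of about $C^{1/4}$ in the worst case, and under the planted clique hypothesis no efficient certificate retains a polynomial part of this saving.**

Table 1: Worst-case evidence needed to execute at a reference environment, for a fixed error level and fixed counts of at least two. The polynomial-time lower bounds assume the planted clique hypothesis and $B=C^\theta$. Section 3 gives the definitions.

| Prior family | Unrestricted computation | Polynomial time |
|---|---|---|
| Dictionary of size $L$ | $O(\log L)$ | $O(\log L)$ |
| Concentration at most $B$, $B\ge3$ | $\Theta(\min\{B\sqrt C,\ C^{3/4}\sqrt{\log C}\})$ | $\min\{B\sqrt C,\ C\}\,C^{\pm o(1)}$ |
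| Full simplex | $\Theta(C^{3/4}\sqrt{\log C})$ | $C^{1\pm o(1)}$ |

The contributions establish the last two rows and identify one way around them:

- ❶ **Optimal evidence for a continuum of priors.** ScanSafe combines a quadratic check with a scan over witnesses. It attains the statistical rate for every convex prior family, with arbitrary class overlap and unequal counts. A lower bound matches it up to constants.
- ❷ **A statistical–computational gap.** One linear program attains the polynomial-time rate for polyhedral families. A reduction from planted clique matches its exponent. The gap opens once $B$ exceeds $C^{1/4}$ by a polynomial factor.
- ❸ **The role of fixed counts.** If a few randomly chosen classes can be sampled deeply, evidence $O(B\log^2C)$ suffices in polynomial time, with at most twice the original number of labels in expectation.

## 2 Related Work

**Finite-sample inference under label shift.** Moment and likelihood estimators of the prior have error bounds that depend on an identifiability parameter (Lipton et al., 2018; Garg et al., 2020). Si et al. (2024) and Li et al. (2026) construct finite-sample confidence regions for importance weights. TailSafe dispenses with identifiability and certifies budgets over a finite dictionary. I know of no earlier result that determines the cost of extending its directional guarantee to all priors with unrestricted witnesses, or that exhibits a computational gap for this task.

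**Safety tests and composite hypotheses.** Independent safety testing (Thomas et al., 2019; Angelopoulos et al., 2025) and the intersection–union principle (Berger & Hsu, 1996) supply the notion of validity. Convex hypotheses admit tests obtained by duality (Goldenshluger et al., 2015). The harmful environments here form a nonconvex set, since the target law is bilinear in the prior and the class-conditionals. Quadratic tests, scans, and second-moment lower bounds are classical (Ingster & Suslina, 2003; Butucea & Ingster, 2013). The closest precedent is Arias-Castro & Verzelen (2014). For community detection in an $N$-vertex graph of unknown density, they show that a scan and a degree-variance test exchange optimality near community size $N^{3/4}$. Theorem 1 shows that this balance governs the worst case over all label-shift certification problems.

**Average-case hardness.** Planted clique reductions establish gaps for sparse principal components, submatrix detection, and restricted isometry certification (Berthet & Rigollet, 2013; Ma & Wu, 2015; Wang et al., 2016). The reduction below borrows Gaussianization and cloning from Ma & Wu (2015) and Brennan et al. (2018). Spreading a planted signal with a centered incidence matrix follows Brennan & Bresler (2020) and Bresler & Jiang (2023). The latter treat a mean-corrected dense subgraph under a secret-leakage variant of the hypothesis. The present reduction uses the ordinary hypothesis, and it must produce class-conditional samples whose hidden mixture reproduces the target marginal.

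## 3 ScanSafe: Setup and Method

### 3.1 Deployment setting and honest certificates

Inputs lie in a finite set $\mathcal X$, whose size affects only running time. There are $C\ge3$ classes. A baseline $f_0$ and a correction $f_1$ are fixed before the audit, with paired gain
$$Z_c(x)=\mathbf 1\{f_1(x)=c\}-\mathbf 1\{f_0(x)=c\}.$$
For a group $G\subseteq[C]$ with budget $\beta\in[0,1]$, put $y_c=\mathbf 1\{c\in G\}(Z_c+\beta)/(1+\beta)$. The overall budget corresponds to $G=[C]$. The upper bounds use only $|y_c|\le1$.

An *environment* $(P,q)$ consists of arbitrary laws $P_1,\dots,P_C$ on $\mathcal X$ and a prior $q$ in a declared closed convex family $\mathcal Q$. Writing $Pg$ for an expectation, its target law and budget margin are
$$P_0=\sum_cq_cP_c,\qquad \Gamma_P(q)=\sum_cq_c\,P_cy_c .$$
It is *harmful* if $\Gamma_P(q)<0$. The data are $n_c\ge2$ independent draws from each $P_c$, $c=0,\dots,C$, where $n_0=m$.

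Fix $\delta\in(0,1/4]$. A certificate is a possibly randomized decision to execute or preserve. It is *honest* if it executes with probability at most $\delta$ in every harmful environment. Several budgets are handled by requiring all their certificates to pass, which preserves honesty.

Usefulness is assessed at a *reference environment* $(P^\circ,\pi)$, such as a forecast made before the audit. The certificate may depend on the reference, but it must be honest whether or not the reference is correct. A *problem* specifies $\mathcal X$, $y$, the counts, $\mathcal Q$, and the reference. It is *certifiable* if some honest certificate executes at the reference with probability at least $1-\delta$. Lower bounds in this formulation also apply to procedures that receive no reference.

### 3.2 Directional evidence and concentration

A prior can be dismissed because the correction benefits it or because it predicts the wrong target marginal. Define

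$$\operatorname{sep}(q)=\big(\Gamma_{P^\circ}(q)\big)_++\Big\|\sum_cq_cP^\circ_c-P_0^\circ\Big\|_1,\qquad \mathcal E=\min_{q\in\mathcal Q}\frac{\operatorname{sep}(q)^2}{V(q)}.\tag{2}$$

The *evidence* $\mathcal E$ scales linearly when all counts are multiplied by a common factor. The $\ell_1$ distance in Eq 2 dominates the moment separation of any witness bounded by one, including each of TailSafe's.

A *witness* is a pair $(\lambda,v)\in[0,1]\times[-1,1]^{\mathcal X}$. It defines $g_0=v$ and $g_c=\lambda y_c-v$, all bounded by 2. In every environment,

$$P_0g_0+\sum_cq_cP_cg_c=\lambda\Gamma_P(q).\tag{3}$$

The reference value $H_g(q)=P_0^\circ g_0+\sum_cq_cP_c^\circ g_c$ satisfies $\max_gH_g(q)=\operatorname{sep}(q)$.

For a dictionary of $L$ priors, choose a maximizing witness for each, and require the empirical left side of Eq 3 to exceed $\operatorname{sep}(q)/2$. By Hoeffding's inequality each comparison errs with probability at most $e^{-\mathcal E/32}$. Thus $\mathcal E\ge32\log(L/\delta)$ suffices. This is TailSafe's argument with optimized witnesses.

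Let $\alpha_0=m^{-1/2}$ and $\alpha(q)=(q_c/\sqrt{n_c})_{c=1}^C$. The *concentration* of a prior is

$$B(q)=C\,\|\alpha(q)\|_2^2\big/\|\alpha(q)\|_1^2\in[1,C].\tag{4}$$

Throughout, $B$ is a known upper bound on $B(q)$ over $\mathcal Q$. With equal class counts, $B(q)=C\|q\|_2^2$. The family $\mathcal Q_B=\{q:\max_cq_c\le B/C\}$ then has concentration at most $B$, and $\mathcal Q_C$ is the full simplex.

### 3.3 Witnesses indexed by noise directions

A witness tailored to one prior need not work for a nearby prior. ScanSafe therefore indexes witnesses by directions in the space of sampling errors. For a witness $g$, define the standardized discrepancies

$$\xi_c(g)=\sqrt{n_c}\,(P_c^\circ-P_c)g_c,\qquad c=0,\dots,C.$$

Replacing $P_c$ by its empirical law gives $\widehat\xi_c(g)$.

**Lemma 1 (One witness per direction).** *Suppose $t>0$ and $2t^2\le\mathcal E$. For every unit vector $w\in\mathbb R^C$ there is a witness $g^w$ such that*

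$$H_{g^w}(q)\ge t\big(\alpha_0+\langle w,\alpha(q)\rangle\big)\quad\text{for all }q\in\mathcal Q.\tag{5}$$

*For any witness satisfying Eq 5, every harmful environment $(P,q)$ obeys*

$$\xi_0(g^w)\ge t\qquad\text{or}\qquad\sum_{c\ge1}\alpha_c(q)\,\xi_c(g^w)\ge t\langle w,\alpha(q)\rangle.\tag{6}$$

Write $\bar g$ for the witness of the flat direction $w=\mathbf 1/\sqrt C$.

### 3.4 Checks and execution

**Quadratic check.** Let $W_{ci}=P_c^\circ\bar g_c-\bar g_c(X_{ci})$. Require

$$U=\sum_{c=0}^C\frac1{n_c-1}\sum_{i\ne j}W_{ci}W_{cj}\ \le\ \rho:=\frac{64\sqrt{C+1}}{\delta}.\tag{7}$$

**Scan check.** Put $s=\lceil C^{3/4}/\sqrt{\log C}\rceil$. For each set of $s$ classes take a $1/2$-net of the corresponding unit sphere with at most $5^s$ points, and let $\mathcal W$ be the union of these nets. Let $\|x\|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $x$. Require

$$\max_{w\in\mathcal W}\|\widehat\xi(g^w)\|_{(s)}\le t/4.\tag{8}$$

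**Classwise check.** Require $\max_{0\le c\le C}\widehat\xi_c(\bar g)\le t/(2\sqrt C)$.

**Execution.** ScanSafe has three configurations. Here $K_1$ is a sufficiently large constant depending only on $\delta$.

| Configuration | Value of $t^2$ | Checks that must pass |
|---|---|---|
| Diffuse | $2\rho B$ | Quadratic |
| Full | $K_1C^{3/4}\sqrt{\log C}$ | Quadratic and scan |
| Classwise | $32C\log((C+1)/\delta)$ | Classwise |

The configuration and witnesses are fixed before the audit data are read. If a required witness does not exist, the baseline is preserved.

## 4 Sharp Evidence Requirements

Constants $K,c_0>0$ below depend only on $\delta$.

### 4.1 The statistical requirement

**Theorem 1 (Optimal evidence).** *Let $\Phi(C,B)=\min\{B\sqrt C,\ C^{3/4}\sqrt{\log C}\}$.*

*(i) Every configuration of ScanSafe is honest. If $\mathcal E\ge K\Phi(C,B)$, the diffuse or the full configuration executes with probability at least $1-\delta$ at the reference. It does so as well in every environment with $\sum_{c=0}^Cn_c\|P_c-P_c^\circ\|_1^2\le\sqrt C$.*

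*(ii) For all sufficiently large $C$ and all $3\le B\le C$, there is a problem with family $\mathcal Q_B$, equal class counts, and $\mathcal E\ge c_0\Phi(C,B)$ in which every honest certificate executes at the reference with probability at most $1/2$.*

A harmful prior spread over more than $s$ classes forces $\|\xi(\bar g)\|_2^2\ge t^2s/C$, which the quadratic check detects above order $\sqrt C$. A more concentrated prior aligns with some $w\in\mathcal W$ and forces a discrepancy of order $t$ on $s$ coordinates. Scanning for it costs $s\log C$. The choice of $s$ balances $C^{3/2}/s$ against $s\log C$ (Appendix A). Appendix C constructs harmful environments that incur both costs together.

### 4.2 The computational requirement

Running time is measured in the number of samples and the length of the problem description. The description lists the reference laws and linear inequalities defining $\mathcal Q$, with rational entries.

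**Planted clique hypothesis.** For every fixed $\gamma\in(0,1/2)$ and every randomized polynomial-time algorithm, the acceptance probabilities on the following inputs differ by $o(1)$: the random graph $G(D,1/2)$, and that graph with a clique planted on a uniformly random set of $\lceil D^{1/2-\gamma}\rceil$ vertices.

**Theorem 2 (Optimal evidence in polynomial time).**

*(i) For polyhedral $\mathcal Q$, the diffuse and classwise configurations run in polynomial time. If $\mathcal E\ge K\min\{B\sqrt C,\ C\log C\}$, the one with the smaller $t$ executes at the reference with probability at least $1-\delta$.*

*(ii) Assume the planted clique hypothesis. Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$, and let $B=\lceil C^\theta\rceil$. For all large $C$ there is an explicit problem of size polynomial in $C$, with family $\mathcal Q_B$, equal class counts, and*
$$\mathcal E\ge C^{-\varepsilon}\min\{B\sqrt C,\ C\},$$
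*in which every honest polynomial-time certificate executes at the reference with probability at most $\delta+o(1)$.*

For $\theta>1/4$ and small $\varepsilon$, these problems are certifiable by Theorem 1. The obstruction is therefore computational. Appendix D converts a graph without a planted clique into data from the reference, and a graph with one into data from a harmful environment.

### 4.3 Randomized counts

Both lower bounds hide a discrepancy among many classes, none of which is sampled enough to reveal it alone. Random deep sampling limits this possibility.

**Proposition 1 (Spot checks).** *Suppose the auditor may choose class counts at random, independently of the environment. If $\mathcal E\ge KB\log^2C$, there is an honest certificate that executes at the reference with probability at least $1-\delta$. It uses at most $2n_c$ labels from class $c$ in expectation and at most $2Cn_c$ always. It runs in polynomial time for polyhedral $\mathcal Q$.*

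Here $\mathcal E$ and $B$ are computed from the original counts. The design is Levin's work-investment strategy (see Goldreich, 2017) applied to the witness $\bar g$ (Appendix E).

## 5 A Worst-Case Deployment

One family of problems proves both lower bounds. Let $D=\lfloor C/3\rfloor$. Let $\nu$ be a law on $\{\pm1\}^D$ that is invariant under $x\mapsto-x$ and has four-wise independent coordinates. Support size at most $(2D)^4$ suffices: evaluate a random polynomial of degree at most three at $D$ points of a binary field of size less than $2D$, and keep the first bit of each value.

The inputs are symbols $o_1,\dots,o_D$ and the support of $\nu$, called the cube. For $0<b\le1/4$, the reference has three classes for each $i\in[D]$:

$$P^\circ_{A_i}=\delta_{o_i},\qquad P^\circ_{M_i}=\tfrac12\delta_{o_i}+\tfrac12\nu,\qquad P^\circ_{T_i}(x)=(1+bx_i)\,\nu(x).\tag{9}$$

The prior $\pi$ is uniform on these $3D$ classes. The at most two remaining classes emit private symbols and have weight zero under $\pi$.

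On $o_i$, the baseline scores $M_i$ at 1, $A_i$ at 0, and all other classes at $-10$. On all other inputs it scores every $A$ class more than 2 below the maximum. The correction adds 2 to every $A$ logit. It therefore changes the prediction on $o_i$ from $M_i$ to $A_i$ and changes nothing else. With the overall budget $\beta=0$,

$$\Gamma_{P^\circ}(q)=q(A)-\tfrac12q(M),\qquad\Gamma_{P^\circ}(\pi)=\tfrac16 .\tag{10}$$

Each class has $n$ labels, and $m=Cn$.

**Lemma 2 (Evidence of the example).** *Over the full simplex, and hence over every subfamily, $\mathcal E\ge10^{-4}nb^2$.*

The harmful environments used below have exactly the reference target marginal, so further target data would not help. The proofs give the following statement directly in labels.

**Corollary 1 (Labels per class).** *Over the full simplex and for large $C$, the least $n$ for which this problem is certifiable is $\Theta(b^{-2}C^{3/4}\sqrt{\log C})$. For every $\varepsilon>0$, the bias $b$ can be chosen so that $C^{3/4+\varepsilon}$ labels per class suffice, while under the planted clique hypothesis $\lfloor C/3\rfloor$ labels per class do not suffice in polynomial time.*

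## 6 Conclusion

Moving from a finite dictionary to all priors replaces the factor $\log L$ by $C^{3/4}\sqrt{\log C}$ in the worst case, when power is required at a given reference. Under the planted clique hypothesis, efficient certificates pay $C^{1-o(1)}$. A restriction on the prior family thus has a computational role as well as a statistical one. Bounding the concentration of the prior and randomizing the audit counts are two ways to recover cross-class averaging efficiently.

# Appendix

The appendix is organized as follows:

- **Appendix A:** Honesty and power of ScanSafe.
- **Appendix B:** Evidence and harmful alternatives in the example.
- **Appendix C:** The statistical lower bound.
- **Appendix D:** The reduction from planted clique.
- **Appendix E:** Randomized counts.
- **Appendix F:** Limitations.

## A Honesty and Power of ScanSafe

### A.1 Witnesses

*Proof of Lemma 1.* The function $H_g(q)-t(\alpha_0+\langle w,\alpha(q)\rangle)$ is affine in $q$ and in $(\lambda,v)$, and both domains are compact and convex. For each $q$, its maximum over witnesses is at least
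$$\sqrt{\mathcal E}\,\big(\alpha_0^2+\|\alpha\|_2^2\big)^{1/2}-t\big(\alpha_0+\|\alpha\|_2\big)\ge0 .$$
The minimax theorem gives one witness that works for all $q$, which is Eq 5.

In a harmful environment, Eq 3 gives
$$\alpha_0\xi_0+\sum_{c\ge1}\alpha_c\xi_c=H_g(q)-\lambda\Gamma_P(q)\ge t\alpha_0+t\langle w,\alpha\rangle .$$
This implies Eq 6. □

**Lemma 3 (Discrepancy of a harmful environment).** *Let $(P,q)$ be harmful, and let the witnesses satisfy Eq 5.*

*(a) The vector $\xi=\xi(\bar g)$ satisfies $\max_c\xi_c\ge t/\sqrt C$ and $\|\xi_+\|_2^2\ge t^2/B(q)$.*

*(b) If $B(q)\ge C/s$, then $\|\xi(g^w)\|_{(s)}\ge3t/8$ for some $w\in\mathcal W$.*

*Proof.* Each conclusion is immediate if $\xi_0\ge t$ for the witness concerned, so assume the second alternative in Eq 6.

For (a), it reads $\sum_c\alpha_c\xi_c\ge t\|\alpha\|_1/\sqrt C$. The left side is at most $\|\alpha\|_1\max_c\xi_c$ and at most $\|\alpha\|_2\|\xi_+\|_2$.

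For (b), the hypothesis says $\|\alpha\|_1\le\sqrt s\|\alpha\|_2$. Sort $\alpha$ in decreasing order and cut it into blocks $I_1,I_2,\dots$ of size $s$, with the last possibly shorter. Then
$$\|\alpha_{I_1^c}\|_2^2\le\frac{\|\alpha_{I_1}\|_1\|\alpha_{I_1^c}\|_1}{s}\le\frac{\|\alpha\|_1^2}{4s}\le\frac{\|\alpha\|_2^2}4 .$$
Choose $w\in\mathcal W$ supported on $I_1$ and within $1/2$ of $\alpha_{I_1}/\|\alpha_{I_1}\|_2$. It satisfies
$$\langle w,\alpha\rangle\ge\tfrac78\cdot\tfrac{\sqrt3}2\|\alpha\|_2\ge\tfrac34\|\alpha\|_2 .$$
Since $\|\alpha_{I_{j+1}}\|_2\le\|\alpha_{I_j}\|_1/\sqrt s$,
$$\sum_c\alpha_c\xi_c\le\|\xi\|_{(s)}\sum_j\|\alpha_{I_j}\|_2\le2\|\alpha\|_2\|\xi\|_{(s)} .$$
Combining the last two displays with Eq 6 proves (b). □

### A.2 Sampling error

For a fixed witness, the coordinates of $\widehat\xi-\xi$ are independent standardized means of variables in $[-2,2]$. For every fixed unit vector $w'$, Hoeffding's inequality gives

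$$\Pr\big(\langle w',\widehat\xi-\xi\rangle\ge x\big)\le e^{-x^2/8}.\tag{A.1}$$

The $c$th summand of $U$ has mean $\xi_c^2$ and variance $4\xi_c^2\sigma_c^2+2n_c\sigma_c^4/(n_c-1)$, where $\sigma_c^2=\operatorname{Var}W_{c1}\le4$. With $x=\|\xi(\bar g)\|_2^2$, it follows that $\mathbb EU=x$ and $\operatorname{Var}U\le16x+64(C+1)$. Chebyshev's inequality yields

$$x\ge2\rho\ \Longrightarrow\ \Pr(U\le\rho)\le\frac{32}\rho+\frac{64(C+1)}{\rho^2}\le\delta,\tag{A.2}$$

$$x\le4\sqrt C\ \Longrightarrow\ \Pr(U>\rho)\le\frac{512(C+1)}{\rho^2}\le\frac\delta2 .\tag{A.3}$$

### A.3 Proof of Theorems 1(i) and 2(i)

**Honesty.** Fix a harmful environment and assume the required witnesses exist, since otherwise nothing is executed.

In the diffuse configuration, Lemma 3(a) gives $x\ge t^2/B=2\rho$, and Eq A.2 applies.

In the classwise configuration, some fixed coordinate has $\xi_c\ge t/\sqrt C$. By Eq A.1 it passes with probability at most $e^{-t^2/(32C)}\le\delta$.

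In the full configuration, first suppose $B(q)<C/s$. Then $x\ge t^2s/C\ge K_1\sqrt C\ge2\rho$, and Eq A.2 applies. Otherwise, Lemma 3(b) supplies a fixed $w$ and a fixed $s$-sparse unit vector $w'$ with $\langle w',\xi(g^w)\rangle\ge3t/8$. The scan then passes with probability at most $e^{-t^2/512}\le\delta$.

**Power.** Take $K$ large enough that $\mathcal E\ge8t^2$ in the configuration used. All witnesses then exist by Lemma 1. In the neighborhood stated in Theorem 1(i), every witness has $\|\xi(g)\|_2^2\le4\sqrt C$. Eq A.3 therefore handles the quadratic check.

For the scan, a large $K_1$ ensures $\|\xi(g)\|_2\le t/8$. Failure then requires $\|\widehat\xi(g^w)-\xi(g^w)\|_{(s)}>t/8$ for some $w$. The norm $\|\cdot\|_{(s)}$ is at most twice a maximum of $(5(C+1))^s$ unit linear forms, and $|\mathcal W|\le(5C)^s$. By Eq A.1, the failure probability is at most
$$\exp\{2s\log(5(C+1))-t^2/2048\}.$$
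This is at most $\delta/2$ for large $K_1$, because $s\log(5(C+1))=O(C^{3/4}\sqrt{\log C})$.

At the reference $\xi=0$, so the classwise check fails with probability at most $(C+1)e^{-t^2/(32C)}=\delta$.

**Computation.** The diffuse and classwise configurations need only $\bar g$. Dualizing the minimum over $q$ in Eq 5 gives a linear feasibility problem of polynomial size. Round the coefficients $t/\sqrt m$ and $t/\sqrt{Cn_c}$ upward to rationals, by a factor of at most two. This strengthens Eq 5, and the problem remains feasible when $\mathcal E\ge8t^2$. □

## B Evidence and Harmful Alternatives in the Example

Write $q_A,q_M,q_T\in\mathbb R^D$ for the three blocks of a prior, and let $u=\mathbf 1/D$.

*Proof of Lemma 2.* Put $e=q-\pi$ and $\sigma=\operatorname{sep}(q)$. The symbols $o_i$ contribute $\|e_A+e_M/2\|_1$ to the $\ell_1$ distance in Eq 2. By symmetry of $\nu$, the cube contributes at least $b\,\mathbb E_\nu|\langle e_T,x\rangle|$.

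Four-wise independence gives $\mathbb E\langle e_T,x\rangle^4\le3\|e_T\|_2^4$. Hölder's inequality then gives $\mathbb E|\langle e_T,x\rangle|\ge\|e_T\|_2/\sqrt3$. Hence
$$\|e_A+e_M/2\|_1\le\sigma,\qquad\|e_T\|_2\le\sqrt3\,\sigma/b .$$
The total weight $z\ge0$ of the remaining classes is also at most $\sigma$.

The coordinates of $e$ sum to zero, so Eq 10 becomes
$$\Gamma_{P^\circ}(q)=\tfrac16+3\big(e(A)+\tfrac12e(M)\big)+2e(T)+2z .$$
Thus $\sigma\ge\frac16-3\sigma-2\sqrt{3D}\,\sigma/b$, which implies $D^{-1/2}\le48\sigma/b$. Nonnegativity of $q$ now gives
$$\|q\|_2\le2\|q_A+q_M/2\|_2+\|q_T\|_2+z\le\frac4{3\sqrt D}+3\sigma+\frac{\sqrt3\sigma}b\le\frac{69\sigma}b .$$
Finally, $m=Cn$ gives $V(q)\le2\|q\|_2^2/n$, and $2\cdot69^2<10^4$. □

For a $D\times D$ matrix $N$ with rows $N_i$, define $P^N$ by changing only the $T$ classes:

$$P^N_{T_i}(x)=\big(1+bx_i-b\langle N_i,x\rangle\big)\nu(x).\tag{B.1}$$

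These are probability laws whenever $b(1+\max_i\|N_i\|_1)\le1$.

**Lemma 4 (Harm with an unchanged target marginal).** *Suppose Eq B.1 defines probability laws and $p$ is a probability vector with $N^\top p=p-2u$. Give $P^N$ the prior*
$$q_A=u/6,\qquad q_M=2u/3,\qquad q_T=p/6 .$$
*Then the target law is $P_0^\circ$ and the margin is $-1/6$.*

*Proof.* Each symbol $o_i$ has mass $(1/6+1/3)/D$, as under the reference. The condition on $N$ gives $\sum_ip_iP^N_{T_i}=(1+2b\langle u,x\rangle)\nu$. The target measure on the cube is therefore $(\frac12+\frac b3\langle u,x\rangle)\nu$, again as under the reference. The two classifiers agree on the cube, so the margin is $q(A)-q(M)/2=-1/6$. □

## C The Statistical Lower Bound

*Proof of Theorem 1(ii).* Let
$$k=\Big\lceil\max\big\{D/B,\ D^{3/4}/\sqrt{\log D}\big\}\Big\rceil ,$$
which is less than $D/2$ for large $C$. For a $k$-subset $S\subseteq[D]$, put
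$$p=\mathbf 1_S/k,\qquad h=p-u,\qquad N=h(h-u)^\top/\|h\|_2^2 .$$
Here $\langle p,h\rangle=\|h\|_2^2=\|h\|_\infty=1/k-1/D$. Consequently $N^\top p=p-2u$ and $\|N_i\|_1\le3$. Lemma 4 gives a harmful environment. Its prior lies in $\mathcal Q_B$ because $B\ge3$ and $k\ge D/B$.

Mix these environments over a uniform $S$. Only the $T$ samples differ from the reference. Use $(1+bx_i)^{-1}=(1-bx_i)/(1-b^2)$ and the vanishing of odd moments of $\nu$. For matrices $N,N'$ arising from $S,S'$,
$$\sum_x\frac{P^N_{T_i}(x)P^{N'}_{T_i}(x)}{P^\circ_{T_i}(x)}=1+\frac{b^2\langle N_i,N_i'\rangle}{1-b^2}.$$

Let $S,S'$ be independent and $X=|S\cap S'|-k^2/D$. Then $\langle h,h'\rangle=X/k^2$ and $\langle h-u,h'-u\rangle=X/k^2+1/D$. The factors above are nonnegative, so $1+x\le e^x$ bounds the chi-square divergence of the mixture from the reference:

$$1+\chi^2\le\mathbb E\exp\Big\{\eta\Big(\frac{X^2}{k^2}+\frac XD\Big)\Big\},\qquad\eta=\frac{nb^2}{(1-b^2)(1-k/D)^2}\le5nb^2.\tag{C.1}$$

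Two published inequalities control $X$.

- The moment generating function of $|S\cap S'|$ is at most that of $\operatorname{Bin}(k,k/D)$ (Hoeffding, 1963, Theorem 4).
- For $0<a<1/2$, a centered Bernoulli$(a)$ variable has log moment generating function at $z\in\mathbb R$ at most $(1-2a)z^2/(4\log\frac{1-a}a)$ (Kearns & Saul, 1998; proved in Berend & Kontorovich, 2013).

The last bound is at most $z^2/(4\log(1/a))$, because $-\log(1-a)\le2a\log(1/a)$. Thus $\mathbb Ee^{zX}\le\exp\{kz^2/(4\log(D/k))\}$ for all real $z$. Integrating against a Gaussian $z$ gives, for $2\eta<k\log(D/k)$,
$$\mathbb Ee^{2\eta X^2/k^2}\le\Big(1-\frac{2\eta}{k\log(D/k)}\Big)^{-1/2}.$$
The binomial comparison also gives $\mathbb Ee^{zX}\le e^{k^2z^2/D}$ for $0\le z\le1$. Apply this with $z=2\eta/D$, and use Cauchy–Schwarz in Eq C.1:
$$1+\chi^2\le\Big(1-\frac{2\eta}{k\log(D/k)}\Big)^{-1/4}\exp\Big\{\frac{2\eta^2k^2}{D^3}\Big\}.$$

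If $\eta\le\frac1{10}\min\{k\log(D/k),\ D^{3/2}/k\}$, then $\chi^2\le0.08$ and the total variation distance is below $1/4$. An honest certificate then executes at the reference with probability at most $\delta+1/4\le1/2$.

The choice of $k$ gives $D^{3/2}/k\ge\frac12\min\{B\sqrt D,\ D^{3/4}\sqrt{\log D}\}$. Concavity of $x\log(D/x)$ on $[D^{3/4}/\sqrt{\log D},\,D/2]$ gives $k\log(D/k)\ge\frac14D^{3/4}\sqrt{\log D}$ for large $D$. The condition on $\eta$ therefore holds whenever $nb^2\le c_1\Phi(C,B)$, for an absolute constant $c_1>0$.

Take $b=1/4$ and the largest such $n$. Lemma 2 gives $\mathcal E\ge c_0\Phi(C,B)$. □

## D The Reduction from Planted Clique

### D.1 Parameters and tools

It suffices to treat $\theta\le1/2$. Honesty over a larger family implies honesty over a smaller one, and Lemma 2 covers every family.

Fix a rational $\gamma$ with $0<\gamma<\min\{\theta,\varepsilon/5\}$, and put
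$$\ell=\log D,\qquad\kappa=\lceil D^{1/2-\gamma}\rceil,\qquad r=\lceil D^{1/2-\theta+2\gamma}\rceil,\qquad k=r\kappa,\qquad n=D .$$
Let $b$ be the largest power of $1/2$ with $b^2\le D^{\theta-1/2-5\gamma}$. For large $D$,

$$D^{1-\theta+\gamma}\le k\le D,\qquad b\ell\to0,\qquad nb^2r/\kappa^2\le2D^{-\gamma}.\tag{D.1}$$

Lemma 2 gives $\mathcal E\ge10^{-4}D^{1/2+\theta-5\gamma}/4$, which exceeds the bound required by the theorem for large $C$.

The proof uses the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Q_j$ be independent centered $D\times D$ matrices with $\|Q_j\|\le a$, and let $v$ bound both $\|\sum_j\mathbb EQ_jQ_j^\top\|$ and $\|\sum_j\mathbb EQ_j^\top Q_j\|$. Then

$$\Pr\Big(\Big\|\sum_jQ_j\Big\|\ge z\Big)\le2D\exp\Big\{-\frac{z^2}{2v+2az/3}\Big\}.\tag{D.2}$$

### D.2 From a graph to audit samples

The input is a graph on $[D]$. Let $S$ be its planted clique, with $S=\varnothing$ when none is planted. Put $J_S=\mathbf 1_S\mathbf 1_S^\top-\operatorname{diag}(\mathbf 1_S)$.

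**Step 1: Gaussian entries.** Let $\varphi_a$ be the $\mathcal N(a,1)$ density. Replace each edge by a draw from $\varphi_{1/\ell}$. Replace each non-edge by a draw from the density proportional to $(2\varphi_0-\varphi_{1/\ell})_+$, which can be sampled by rejection.

The function $2\varphi_0-\varphi_{1/\ell}$ is nonnegative up to $\ell\log2$, so its negative part has mass $e^{-\Omega(\ell^2)}$. A fair edge indicator is thus mapped to $\mathcal N(0,1)$ up to that error.

For the value $z$ attached to a pair $i<j$, draw a fresh standard normal $z'$. Set $Y_{ij}=(z+z')/\sqrt2$ and $Y_{ji}=(z-z')/\sqrt2$, and fill the diagonal with fresh standard normals. Given $S$, and up to total variation $o(1)$, the matrix $Y$ has independent unit-variance Gaussian entries with mean $\omega J_S$, where $\omega=1/(\sqrt2\ell)$.

**Step 2: Spreading the signal.** Draw a $D\times D$ matrix $\Lambda$ whose columns are independent count vectors of $r$ uniform draws from $[D]$. Define
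$$F=\Lambda-ru\mathbf 1^\top,\qquad R=\Lambda-2ru\mathbf 1^\top,\qquad N=FJ_SR^\top/k .$$
The reduction knows $F$ and $R$, but not $N$. Draw independent $x_{ij}\sim\nu$ for $i\in[D]$ and $j\in[n]$. Let $X_i$ be the matrix with rows $x_{ij}$, and consider the linear map
$$(\mathcal LY)_{ij}=\frac b{k\omega}\,(FYR^\top x_{ij})_i .$$

The matrix $F$ is a sum of $rD$ independent centered terms, and Eq D.2 applies with $a=1$ and $v=r$. It also applies to $X_i^\top X_i-nI$ with $a=D$ and $v=D^2$. With probability $1-o(1)$,
$$\|F\|\le\ell^2\sqrt r,\qquad\|R\|\le\|F\|+r\le2\ell^2r,\qquad\max_i\|X_i\|\le\ell\sqrt D .$$
On this event, Eq D.1 bounds the operator norm between Frobenius norms:
$$\|\mathcal L\|\le\frac{b\,\|F\|\,\|R\|\max_i\|X_i\|}{k\omega}\le2\sqrt2\,\ell^6\,\frac{b\sqrt{rD}}\kappa=o(1/\ell).$$

If $\|\mathcal L\|>1/(2\ell)$, output arbitrary data. Otherwise draw a fresh standard Gaussian array $Y'$ and form
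$$W=\mathcal LY+(\ell^{-2}I-\mathcal L\mathcal L^\top)^{1/2}Y' .$$
Given $S$, $\Lambda$, and the $x_{ij}$, the entries $W_{ij}$ are independent $\mathcal N(b\langle N_i,x_{ij}\rangle,\ell^{-2})$.

**Step 3: Class samples.** Draw independent signs $\epsilon_{ij}$ with means $b(x_{ij})_i-W_{ij}$, clipped to $[-1,1]$. Output $\epsilon_{ij}x_{ij}$ as the $j$th sample of class $T_i$. Draw all other classes and the target batch from the reference.

Suppose $b(1+\max_i\|N_i\|_1)\le1/2$, and let $\psi_i(x)=bx_i-b\langle N_i,x\rangle$. After averaging over $W$, the signs are independent with means $\psi_i(x_{ij})$, up to a clipping error $O(e^{-\ell^2/8})$. This error sums to $o(1)$ over the $D^2$ signs. Since $\psi_i$ is odd and $\nu$ is symmetric, a sign of mean exactly $\psi_i(x)$ gives $\epsilon x$ the law $(1+\psi_i)\nu=P^N_{T_i}$. The $T$ samples therefore follow $P^N$, up to a total variation error whose average over $(S,\Lambda)$ is $o(1)$.

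All steps take polynomial time. The matrix square root is well conditioned, and the sign probabilities are Lipschitz in $W$. Working with $O(\log^2D)$ bits of precision thus changes the output law by $o(1)$.

Without a planted clique, $N=0$, and the output is within $o(1)$ of the reference data law.

### D.3 A clique yields a harmful environment

Suppose $|S|=\kappa$. Then $p=\Lambda\mathbf 1_S/k$ is the empirical law of $k$ independent uniform draws. Put $h=p-u$. With probability $1-o(1)$,

$$\|p\|_\infty\le\ell/k,\qquad\big|1-k\|h\|_2^2\big|\le\ell/\kappa .\tag{D.3}$$

The first bound fails with probability at most $D/\lceil\ell\rceil!$, since $k\le D$. For the second, write $k\|h\|_2^2=1+2\,\mathrm{col}/k-k/D$, where $\mathrm{col}$ counts colliding pairs of draws. The collision indicators are pairwise independent, so this quantity has mean $1-1/D$ and variance at most $2/D$. Chebyshev's inequality applies because $\kappa\le\sqrt D$.

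Assume Eq D.3, and write $F^j,R^j$ for columns. Since $F\mathbf 1_S=kh$ and $R\mathbf 1_S=k(p-2u)$,
$$N=kh(p-2u)^\top-\frac1k\sum_{j\in S}F^j(R^j)^\top .$$
The defect in the condition of Lemma 4 is therefore
$$\zeta:=p-2u-N^\top p=\big(1-k\|h\|_2^2\big)(p-2u)+\frac1k\sum_{j\in S}\langle F^j,p\rangle R^j .$$
Here $|\langle F^j,p\rangle|\le r\ell/k=\ell/\kappa$, and $\sum_{j\in S}|R^j|\le k(p+2u)$ entrywise. It follows that $|\zeta|\le(2\ell/\kappa)(p+2u)$ entrywise. Thus
$$\|\zeta\|_2\le6\ell\|p\|_2/\kappa,\qquad\|\zeta\|_1\le6\ell/\kappa .$$

Remove the defect by setting $\widetilde N=N+p\zeta^\top/\|p\|_2^2$. Then
$$\widetilde N^\top p=p-2u,\qquad\|\widetilde N-N\|_{\mathrm F}\le6\ell/\kappa .$$

The rows of $N$ satisfy
$$\|N_i\|_1\le\frac1k\Big(\sum_{j\in S}|F_{ij}|\Big)\Big(\sum_{j\in S}\|R^j\|_1\Big)\le3k\Big(p_i+\frac1D\Big)\le6\ell .$$
Because $\|p\|_2^2\ge1/k$, the correction adds at most $6\ell^2/\kappa\le\ell$ to each row norm. As $b\ell\to0$, the condition in Step 3 holds. The densities in Eq B.1 are also at least $1/2$ for both $N$ and $\widetilde N$.

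Bounding Kullback–Leibler divergence by chi-square divergence for each sample, the divergence between the two laws of all $T$ samples is at most
$$2nb^2\|\widetilde N-N\|_{\mathrm F}^2\le72nb^2\ell^2/\kappa^2=o(1).$$

By Lemma 4, $P^{\widetilde N}$ belongs to a harmful environment with target law $P_0^\circ$. Its prior lies in $\mathcal Q_B$ for large $C$, because $\max_ip_i\le\ell D^{\theta-1-\gamma}$. By Pinsker's inequality, the output of the reduction is within $o(1)$ of a mixture of harmful data laws.

### D.4 Completion of the proofs

*Proof of Theorem 2(ii).* Fix the residue of $C$ modulo three, and run an honest polynomial-time certificate on the output of the reduction. With a planted clique it executes with probability at most $\delta+o(1)$. Without one, its execution probability is within $o(1)$ of that at the reference. The planted clique hypothesis forces the two probabilities on graphs to differ by $o(1)$. □

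*Proof of Corollary 1.* Theorem 1(i) and Lemma 2 give the upper bound on $n$. Appendix C gives the lower bound for every $b\le1/4$. For the second claim, take the parameters of Appendix D.1 with $\theta=1/2$. Then $n=\lfloor C/3\rfloor$ fails in polynomial time. Since $b^{-2}\le4D^{5\gamma}$ and $5\gamma<\varepsilon$, the statistical requirement is at most $C^{3/4+\varepsilon}$ for large $C$. □

## E Randomized Counts

*Proof of Proposition 1.* Put
$$J=\lceil\log_2C\rceil,\qquad\tau^2=8\log\frac{2(C+1)}\delta,\qquad t^2=8B\tau^2\Big(1+J\log\frac2\delta\Big).$$
For large $K$, the witness $\bar g$ exists and is computed as in Appendix A.3.

Independently for each source class, choose level $j_c=j$ with probability $2^{-j}/J$ for $1\le j\le J$, and level zero otherwise. Set $j_0=0$. Collect $2^{j_c}n_c$ observations, which satisfies both stated bounds on the counts. Keep the factor $\sqrt{n_c}$ in $\widehat\xi_c(\bar g)$, and execute if
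$$\widehat\xi_c\le\tau2^{-j_c/2}\qquad\text{for all }c=0,\dots,C .$$

Given the levels, a one-sided deviation of size $\tau2^{-j_c/2}$ has probability at most $e^{-\tau^2/8}=\delta/(2(C+1))$. A union bound proves power at the reference.

In a harmful environment, call $c$ exposed if $\xi_c\ge2\tau2^{-j_c/2}$. Given levels with an exposed coordinate, execution has probability at most $\delta/2$. Any coordinate with $\xi_c\ge2\tau$ is always exposed, so suppose there is none.

Lemma 3(a) gives $\|\xi_+\|_2^2\ge t^2/B$. The target coordinate and the classes with $\xi_c<2\tau/\sqrt C$ contribute at most $8\tau^2$ to this sum. Every other class is exposed at level $\lceil\log_2(4\tau^2/\xi_c^2)\rceil\in[1,J]$, which has probability at least $\xi_c^2/(8\tau^2J)$. By independence, no class is exposed with probability at most
$$\exp\Big\{-\frac{t^2/B-8\tau^2}{8\tau^2J}\Big\}=\frac\delta2 .$$
Adding the two errors proves honesty. □

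## F Limitations

**Reference environment.** Honesty holds for arbitrary class-conditionals under exact label shift. Power is proved at the reference and, for Theorem 1, in the stated neighborhood. Learning an adequate reference can require additional data. The lower bounds hold even when the reference is supplied for free.

**Evidence scale.** The rates are worst-case statements for the range-based quantity in Eq 2. Particular problems can be easier, for example when witnesses have small variance or when one bounded witness separates all priors well. The lower-bound example has heavily overlapping tail classes. The exponent for a variance-adaptive notion of evidence is not determined here.

**Computation and sampling.** Theorem 2(ii) is conditional on the planted clique hypothesis, and it fixes the exponent but not the logarithmic factors. The full configuration of ScanSafe takes superpolynomial time. Proposition 1 requires deep access to randomly chosen classes, which a long-tailed inventory may not provide. Constants are not optimized, and no empirical claims are made.
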